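# Composite goodness-of-fit tests for smooth unnormalized models and a bootstrap for arbitrary statistics with estimated parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bootstrap for composite goodness-of-fit tests that uses only unnormalized densities and applies to any test statistic. The model is a compact family of positive densities on $\mathbb R^d$, smooth in the parameter and subject to growth and tail conditions. It need not be identifiable. For any chosen $\kappa\in(0,1/3)$, the level error is at most $n^{-\kappa}+O(n^{-1})$, uniformly over all statistics and parameter values. The bootstrap moves the observations with a Markov kernel while nearly preserving certain likelihood ratios. We prove that a sufficiently weak constraint of this kind leaves the spectral gap almost unchanged. If the kernel has a uniform gap, then at regular parameter values, and at a class of singular ones, the number of updates needed per observation does not grow with $n$. At regular values the test is then asymptotically equivalent to the oracle test for every stable statistic with a continuous, locally constant limit law. This includes the Kernel Stein Discrepancy with a regular estimator.

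## 1 Introduction

A goodness-of-fit test asks whether an i.i.d. sample $X_1,\dots,X_n$ from an unknown law $Q$ could have come from a given model. Usually the model is a family $\{P_\theta\}_{\theta\in\Theta}$, and one tests

$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{against}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$

Many families are specified only up to a normalizing constant. The Kernel Stein Discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016) avoids this constant, and Key et al. (2025) proposed to use it for $H_0^C$.

The difficulty lies in the critical value. The estimated KSD is a degenerate $U$-statistic whose limit changes when a parameter is estimated. Baier, Brück and Reimoser (2025) showed that the wild bootstrap and the bootstrap of Arcones and Giné (1992) miss this change. Seeking a general bootstrap for parameter-dependent statistics, they proposed a correction based on a Taylor expansion. Huang and Niu (2025) proved the validity of a parametric bootstrap, which requires samples from the fitted model.

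These arguments concern a particular statistic and a $\sqrt n$-consistent estimator. Baier et al., for example, leave aside even a data-dependent bandwidth. Mixtures, restricted Boltzmann machines and neural energy models raise a further problem, since their parameters are not identifiable and their Fisher information can be singular. At singular or boundary points the usual bootstraps can fail (Andrews, 2000; Drton and Williams, 2011).

Arbitrary statistics can be calibrated by resampling conditionally on a sufficient statistic. Lockhart (2012) showed that, in exponential families, this agrees asymptotically with the parametric bootstrap for classical statistics. The work closest to ours replaces sufficiency by approximate sufficiency. Barber and Janson (2022) condition on a perturbed maximum likelihood estimator, and Bhaduri et al. (2025) condition on posterior draws, which also accommodates irregular models. Both constructions use the normalized likelihood. Both also lead to an interacting distribution on $n$ observations, for which, to our knowledge, no general bound on the sampling time is available.

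We give a conditional bootstrap for unnormalized families with three properties, under the conditions stated in Section 4.

1. **Level.** The $p$-value is asymptotically uniform, simultaneously for all statistics and all $\theta\in\Theta$ (Theorem 3). The statistic may contain any estimator and any learned kernel. Neither identifiability nor mixing is assumed.
2. **Computation.** At regular points and at a class of singular points, the sampler on the whole data set has asymptotically the same spectral gap, per update of each observation, as the sampler for one observation (Theorems 2 and 4).
3. **Power.** Suppose the latter gap is bounded below. At regular points, every stable statistic with a continuous, locally constant limit law then receives asymptotically the $p$-value that it would receive if its null law were known (Corollary 1).

We use the exchangeable Markov chain construction of Besag and Clifford (1989). Logistic noise was used for conditional inference by Tian and Taylor (2018). Our gap bound follows the Bochner method of Boudou et al. (2006). Kondratiev et al. (2013) combined that method with positive definite interactions, and Anari et al. (2024) obtained related bounds for Ising models. Here an identity for the logistic density yields positive definiteness up to a sixth-order error, on an arbitrary state space.

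Section 2 recalls the KSD. Section 3 introduces the bootstrap and its non-asymptotic properties, and Section 4 applies it to $H_0^C$. The proofs are in the Appendix.

## 2 The KSD

Let $k$ be a differentiable positive definite kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$. For a positive $C^1$ density $p_\theta$, put

$$\ell_\theta(x)=\log\frac{p_\theta(x)}{p_\theta(0)},\qquad \xi_\theta(x)=\nabla_x\ell_\theta(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d .$$

Neither function involves the normalizing constant. We write $Qf=\int f\,\mathrm dQ$.

**Definition 1.** The KSD and the $U$-statistic estimator of its square are

$$\mathrm{KSD}_Q(p_\theta)=\|Q\xi_\theta\|,\qquad \widehat{\mathrm{KSD}}{}^2(p_\theta)=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_\theta(X_i),\xi_\theta(X_j)\rangle .$$

Under Assumptions 1 and 2 below, integration by parts gives $P_\theta\xi_\theta=0$. Consequently,

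$$\mathrm{KSD}_{P_{\theta_0}}(p_\theta)=\Big\|\int\nabla_x(\ell_\theta-\ell_{\theta_0})(x)\,k(x,\cdot)\,P_{\theta_0}(\mathrm dx)\Big\|. \tag{1}$$

Throughout, $\mathbb Q_m$ is the empirical measure of $X_1,\dots,X_m$, and $\mathbb G_n=\sqrt n(\mathbb Q_n-Q)$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\mathrm{TV}$ for the total variation distance. The constant $C$ may change from line to line.

## 3 A bootstrap for arbitrary statistics

Let $P$ be a probability measure on a measurable space $\mathcal X$, and let $M$ be a $P$-reversible Markov kernel. A Metropolis kernel is an example that needs only an unnormalized density. Let $t:\mathcal X\to\mathbb R^D$ be bounded and measurable. We want to resample data from any of the laws

$$P^{[a]}(\mathrm dx)\propto e^{\langle a,t(x)\rangle}P(\mathrm dx)$$

with small $a$, without knowing $a$.

Let $\nu$ be the law of $D$ independent standard logistic variables. Its density is proportional to $e^{-v}$, where $v(z)=2\sum_{l}\log\cosh(z_l/2)$. For $u\in\mathbb R^D$ and $x\in\mathcal X^N$, define

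$$V_u(x)=v\Big(\sum_{i=1}^Nt(x_i)-u\Big),\qquad \pi_u(\mathrm dx)\propto e^{-V_u(x)}P^{\otimes N}(\mathrm dx).$$

Write $x^{i,y}$ for $x$ with its $i$-th entry replaced by $y$. An *update* chooses $i$ uniformly, draws $y\sim M(x_i,\cdot)$, and moves to $x^{i,y}$ with probability

$$\min\{1,\exp(V_u(x)-V_u(x^{i,y}))\}.$$

Let $\Pi_u^\tau$ be the kernel that performs a Poisson number of updates with mean $\tau N$. It is $\pi_u$-reversible, and $\tau$ is the mean number of updates per observation.

**Algorithm 1 (Resampling).** The input consists of $Y=(Y_1,\dots,Y_N)$, $M$, $t$, $\tau$ and the number $B$ of replicates.

1. Draw $W\sim\nu$ and set $U=\sum_it(Y_i)+W$.
2. Draw $Y'\sim\Pi^\tau_U(Y,\cdot)$.
3. Draw $Y^{(1)},\dots,Y^{(B)}$ independently from $\Pi^\tau_U(Y',\cdot)$.

**Theorem 1 (Approximate exchangeability).** *Let $Y\sim Q^{\otimes N}$ and $|a|\le1/2$. The joint law of $(U,Y',Y,Y^{(1)},\dots,Y^{(B)})$ is within total variation distance*

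$$|a|+N\,\mathrm{TV}(Q,P^{[a]})$$

*of a law under which $Y\sim\pi_U$ given $U$, and $Y,Y^{(1)},\dots,Y^{(B)}$ are i.i.d. from $\Pi_U^\tau(Y',\cdot)$ given $(U,Y')$.*

Exchangeability would also hold for a chain that never moves, so we need to know how quickly the chain forgets the data. Define the spectral gap

$$\gamma(M)=\inf_f\frac{\langle f,(I-M)f\rangle_{L^2(P)}}{\operatorname{Var}_Pf}.$$

Let $\gamma_u$ be $N$ times the spectral gap of one update. Then

$$\operatorname{Var}_{\pi_u}(\Pi_u^\tau f)\le e^{-2\gamma_u\tau}\operatorname{Var}_{\pi_u}f. \tag{2}$$

**Theorem 2 (Spectral gap).** *There is an absolute constant $C$ such that, whenever $\beta:=\sup_{x,y}|t(x)-t(y)|_1\le1$,*

$$(1-C\beta-CN\beta^6)\,\gamma(M)\le\gamma_u\le e^{2\beta}\gamma(M)\qquad\text{for all }u\in\mathbb R^D .$$

The exponent matters. The interaction between two observations has size $\beta^2$, so bounding interactions in absolute value would require $N\beta^2$ to be small. In that range the noise $W$ hides the fluctuations of $\sum_it(Y_i)$, and conditioning on $U$ cannot remove the effect of parameter estimation. Theorem 2 covers the range $N^{-1/2}\ll\beta\ll N^{-1/6}$, where it can.

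Some conditioning is unavoidable if the resamples are to have the correct law.

**Proposition 1.** *Let $\mathbb P_0,\mathbb P_1$ be two laws of a sample $X$, and let $w=\mathrm d\mathbb P_1/\mathrm d(\mathbb P_0+\mathbb P_1)$. Suppose that one Markov kernel produces $X^\star$ from $X$, and that under each $\mathbb P_i$ the law of $X^\star$ is within $\varepsilon$ of $\mathbb P_i$ in total variation. Then $\mathbb E_0(w(X^\star)-w(X))^2\le2\varepsilon$.*

Such a scheme must therefore nearly preserve likelihood ratios between plausible parameter values. This determines our choice of $t$.

## 4 The composite goodness-of-fit test

### 4.1 Assumptions

**Assumption 1.** The kernel $k$ and its derivatives $\partial_{x_i}k$ and $\partial_{x_i}\partial_{x'_j}k$ are bounded and continuous. Moreover, $\int k(x,\cdot)\mu(\mathrm dx)\ne0$ for every nonzero finite signed measure $\mu$.

**Assumption 2.** The set $\Theta\subset\mathbb R^p$ is compact, and each $P_\theta$ has a positive $C^1$ density on $\mathbb R^d$. In addition:

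1. The function $\ell_\theta$ extends to $\theta$ in a neighbourhood of $\Theta$, with $\ell_\theta(0)=0$. For every multi-index $j$, the functions $\partial_\theta^j\ell_\theta(x)$ and $\partial_\theta^j\nabla_x\ell_\theta(x)$ are continuous and bounded by a polynomial in $|x|$, uniformly in $\theta$.
2. For some $c>0$, we have $\sup_{\theta\in\Theta}\int\exp(|x|^c)\,P_\theta(\mathrm dx)<\infty$.

The Gaussian kernel satisfies Assumption 1. On compact parameter sets, Assumption 2 covers nondegenerate Gaussian families and Gaussian mixtures with positive weights, whose components may coincide. It also covers Gauss–Bernoulli restricted Boltzmann machines, and energies given by a tanh network plus a confining quadratic term.

The next two assumptions are not needed for the level. Fix $\theta_0\in\Theta$ and write

$$\delta(\theta)=\mathrm{KSD}_{P_{\theta_0}}(p_\theta),\qquad \Theta_0=\{\theta\in\Theta:P_\theta=P_{\theta_0}\}.$$

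**Assumption 3.** There is a finite vector $\psi$ of polynomially bounded functions such that, for all $\theta\in\Theta$,

$$\ell_\theta-\ell_{\theta_0}=\langle b_\theta,\psi\rangle+R_\theta,\qquad |b_\theta|\le C\delta(\theta),\qquad |R_\theta(x)|\le C\delta(\theta)^2(1+|x|)^C .$$

**Lemma 1.** *Under Assumptions 1 and 2, Assumption 3 holds in each of the following cases, with $\psi$ a basis of the indicated space.*

*(a) The functions $\ell_\theta-\ell_{\theta_0}$, $\theta\in\Theta$, span a finite-dimensional space.*

*(b) For some integer $r\ge1$, we have $\operatorname{dist}(\theta,\Theta_0)^r\le C\delta(\theta)$ on $\Theta$, and the functions $\partial_\theta^j\ell_{\theta}$ with $\theta\in\Theta_0$ and $1\le|j|<2r$ span a finite-dimensional space.*

Case (a) covers all points of a curved exponential family, including singular and boundary points. Case (b) allows vanishing Fisher information. For example, it holds with $r=2$ for $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$ at $\theta_0=0$.

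For each $\theta$, let $M_\theta$ be a $P_\theta$-reversible kernel, depending measurably on $\theta$.

**Assumption 4.** We have $\gamma:=\inf_{\theta\in\Theta}\gamma(M_\theta)>0$.

This holds, for instance, for the independence Metropolis kernel if its proposal density dominates a fixed positive multiple of every $p_\theta$.

### 4.2 Level and consistency

Choose $\kappa\in(0,1/3)$ and set

$$\eta=\tfrac14(\tfrac13-\kappa),\qquad m=\lceil n^{1-\eta}\rceil,\qquad \rho=n^{\eta-1/2},\qquad A_n=\{x:|x|\le e^{\sqrt{\log n}}\}.$$

We take $n$ large enough that $N=n-m\ge1$, and call $X_1,\dots,X_m$ the *pilot*.

Fix an integer $K>3p/\eta$ and partition $\mathbb R^p$ into a grid of cubes of side $n^{-3/K}$. Let $e(\theta)$ be the vector with entries $\theta^j\mathbf 1\{\theta\in I\}$, where $|j|<K$ and $I$ ranges over the cubes that meet $\Theta$.

**Algorithm 2 (A composite test).** The input includes any measurable statistic $T_n:(\mathbb R^d)^n\to\mathbb R$.

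1. Form the confidence set $\mathcal C=\{\theta\in\Theta:\|\mathbb Q_m\xi_\theta\|\le\rho\}$. If it is empty, return $\hat p=0$. Otherwise choose $\tilde\theta\in\mathcal C$.
2. Let $D$ be the dimension of the span of $\{e(\theta)-e(\tilde\theta):\theta\in\mathcal C\}$. Choose $\theta_1,\dots,\theta_D\in\mathcal C$ so that the vectors $e(\theta_l)-e(\tilde\theta)$ span at least half the supremum of the possible $D$-dimensional volumes. Set
$$t(x)=2\sqrt D\,n^{\kappa}\big(\ell_{\theta_l}(x)-\ell_{\tilde\theta}(x)\big)_{l\le D}\,\mathbf 1_{A_n}(x).$$
3. Apply Algorithm 1 to $Y=(X_{m+1},\dots,X_n)$ with $M=M_{\tilde\theta}$. Put $T^{(0)}=T_n(X_1,\dots,X_n)$ and $T^{(b)}=T_n(X_1,\dots,X_m,Y^{(b)})$.
4. With $\omega$ uniform on $(0,1)$ and $b$ ranging over $0,\dots,B$, return
$$\hat p=\frac{\#\{b:T^{(b)}>T^{(0)}\}+\omega\,\#\{b:T^{(b)}=T^{(0)}\}}{B+1}.$$

**Decision:** reject $H_0^C$ if $\hat p\le\alpha$.

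The choices in Steps 1 and 2 are measurable functions of the pilot. If $D=0$, then $V_u=0$. The points in Step 2 form a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). Finding them is a single optimization problem over $\Theta$, whose cost we do not bound. Afterwards, an update needs one draw from $M_{\tilde\theta}$ and $O(D+1)$ evaluations of unnormalized densities, where $D\le n^\eta$ for large $n$.

**Theorem 3 (Uniform level and consistency).** *Let Assumptions 1 and 2 hold.*

*(i) There is a constant $C$, not depending on $T_n$, $\tau$, $B$ or the kernels $M_\theta$, such that*

$$\sup_{\theta\in\Theta}\ \sup_{0<\alpha<1}\big|\mathbb P_\theta(\hat p\le\alpha)-\alpha\big|\le n^{-\kappa}+\frac Cn .$$

*(ii) There is a $q<\infty$ such that $\mathbb P_{Q_n}(\hat p=0)\to1$ for every sequence $Q_n$ with bounded $q$-th moments and $\inf_{\theta\in\Theta}\mathrm{KSD}_{Q_n}(p_\theta)\ge2n^{\eta-1/2}$.*

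Part (i) covers degenerate statistics of any order, nonsmooth cores, irregular estimators, the median heuristic and kernels learned from the same data. The whole statistic is simply recomputed on each resample.

### 4.3 Power

**Definition 2.** A sequence of symmetric statistics $T_n$ is *stable* at $\theta_0$ if, under $P_{\theta_0}$, replacing the first $j_n$ observations by independent copies changes $T_n$ by $o_{\mathbb P}(1)$, for every sequence $j_n=o(n)$.

By the Hoeffding decomposition, this replacement changes a $U$-statistic of order $r$ by at most $2r(j_n/n)\operatorname{Var}T_n$ in mean square. Hence $U$-statistics of bounded order and bounded variance are stable, even when their cores depend on $n$. So are symmetric statistics that differ from them by $o_{\mathbb P}(1)$.

Let $\hat G_n(c)=B^{-1}\sum_{b=1}^B\mathbf 1\{T^{(b)}\le c\}$, and let $\mathcal G_n$ be the $\sigma$-field generated by the pilot and $U$. If $\mathcal C$ is empty, set $\hat G_n=0$ and $U=0$.

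**Theorem 4 (Bootstrap consistency).** *Let $Q=P_{\theta_0}$ and let Assumptions 1–4 hold.*

*(i) The ratio $\gamma_U/\gamma(M_{\tilde\theta})$ tends to one in probability. Uniformly in $T_n$, $c$, $\tau$ and $B$,*

$$\mathbb E\big|\hat G_n(c)-\mathbb P(T_n\le c\mid\mathcal G_n)\big|\le\tfrac12e^{-\gamma\tau/2}+\tfrac12B^{-1/2}+o(1).$$

*(ii) Suppose that $T_n$ is stable and that $(T_n,\mathbb G_n\psi)$ converges weakly to an independent pair whose first component has a continuous distribution function $G$. If $\tau,B\to\infty$, at any speed, then*

$$\hat p=1-G(T_n)+o_{\mathbb P}(1) \tag{3}$$

*under $P_{\theta_0}$ and under all contiguous alternatives.*

By (3), the test has the local power of the oracle test that uses the true null quantile. Since $\hat p$ is invariant under strictly increasing transformations of $T_n$, the user need not know its centering or its rate of convergence.

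### 4.4 Regular points and the KSD statistic

Call $\theta_0$ *regular* if it is interior to $\Theta$, if $\Theta_0=\{\theta_0\}$, and if the Hessian $H^*$ of $\delta^2$ at $\theta_0$ is positive definite. Let $\dot\ell$ be $\nabla_\theta\ell_{\theta_0}$ minus its mean under $P_{\theta_0}$.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold, let $\theta_0$ be regular, and let $\tau,B\to\infty$. Then $D=O_{\mathbb P}(1)$ under $P_{\theta_0}$, and (3) holds in each of the following cases.*

*(i) $T_n$ is stable and has the same continuous limit law under $P_{\theta_0+h/\sqrt n}$ for all $h\in\mathbb R^p$.*

*(ii) $T_n=n\widehat{\mathrm{KSD}}{}^2(p_{\hat\theta_n})$, where $\hat\theta_n$ is symmetric and regular, in the sense that*

$$\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_n\phi+o_{\mathbb P}(1)$$

*for a centered $\phi\in L^2(P_{\theta_0})$ with $P_{\theta_0}[\phi\dot\ell^T]=I$.*

**Remark 1.** At a singular point, $\psi$ can contain more directions than $\dot\ell$, and the KSD statistic need not be asymptotically independent of $\mathbb G_n\psi$. Theorem 3 still applies to it, as does Theorem 4(i) under its assumptions, but we do not claim (3).

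**Remark 2.** In the notation of Baier et al. (2025), the limit in case (ii) is $Z_1+Z_2^TZ_3+\frac12Z_3^TH^*Z_3$; see (9) below. Their Theorem 1 omits the factor $\frac12$ from Taylor's formula, and their bootstrap converges to the expression without it. For the minimum KSD estimator, $Z_3=-(H^*)^{-1}Z_2$, so that expression reduces to $Z_1$. Our proofs do not use their results.

## Appendix A: Proofs

### A.1 Technical results

After multiplying $\ell_\theta$ by a smooth cutoff in $\theta$ that equals one near $\Theta$, we may assume that the derivative bounds of Assumption 2 hold on all of $\mathbb R^p$.

**Lemma 2.** *Under Assumptions 1 and 2, $\sup_\theta\mathbb P_\theta(\theta\notin\mathcal C)\le C/n$. Moreover, for some $q<\infty$ and every $Q$ with a finite $q$-th moment,*

$$\mathbb P_Q\Big(\sup_{\theta\in\Theta}\|(\mathbb Q_m-Q)\xi_\theta\|>\rho\Big)\le Cn^{-\eta}\int(1+|x|)^q\,Q(\mathrm dx). \tag{4}$$

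*Proof.* Under $P_\theta$, the vectors $\xi_\theta(X_i)$ are centered and have moments of all orders, uniformly in $\theta$. The Marcinkiewicz–Zygmund inequality in a Hilbert space gives $\mathbb E_\theta\|\mathbb Q_m\xi_\theta\|^s\le C_sm^{-s/2}$ for $s\ge2$. Since $m\rho^2\ge n^\eta$, Markov's inequality with $s=2/\eta$ proves the first claim.

Let $I$ be a cube containing $\Theta$. Sobolev's inequality, applied to the coordinates in an orthonormal basis, gives

$$\mathbb E\sup_{\theta\in I}\|(\mathbb Q_m-Q)\xi_\theta\|^2\le C\sum_{|j|\le p}\int_I\mathbb E\|(\mathbb Q_m-Q)\partial_\theta^j\xi_\theta\|^2\,\mathrm d\theta\le\frac Cm\int(1+|x|)^q\,\mathrm dQ .$$

Markov's inequality yields (4). ∎

**Lemma 3.** *Under Assumptions 1 and 2, the following holds for all large $n$ and every pilot with $\mathcal C\neq\emptyset$. We have $D\le n^\eta$, and for every $\theta\in\mathcal C$ there is an $a$ such that*

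$$|a|\le n^{-\kappa},\qquad \mathrm{TV}\big(P_\theta,P_{\tilde\theta}^{[a]}\big)\le Cn^{-2}.$$

*Proof.* The vector $e(\theta)$ has $O(n^{3p/K})=o(n^\eta)$ entries, which bounds $D$.

Let $\bar\ell_\theta(x)$ be the Taylor polynomial in $\theta$ of degree $K-1$ at the center of the cube containing $\theta$. For each $x$ it is a linear function of $e(\theta)$. Every polynomial in $|x|$ is at most $n^{o(1)}$ on $A_n$, so

$$\sup_{\theta\in\Theta,\ x\in A_n}|\ell_\theta(x)-\bar\ell_\theta(x)|\le n^{-3+o(1)}.$$

For $\theta\in\mathcal C$, write

$$e(\theta)-e(\tilde\theta)=\sum_{l=1}^D\lambda_l\big(e(\theta_l)-e(\tilde\theta)\big).$$

Replacing $\theta_l$ by $\theta$ multiplies the volume in Step 2 by $|\lambda_l|$, so $|\lambda_l|\le2$. The same linear relation holds for $\bar\ell$. Put $a=n^{-\kappa}\lambda/(2\sqrt D)$. Then $|a|\le n^{-\kappa}$, and on $A_n$,

$$|\ell_\theta-\ell_{\tilde\theta}-\langle a,t\rangle|\le(2+4D)\,n^{-3+o(1)}\le n^{-2}.$$

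Let $z(\theta)=\int e^{\ell_\theta(x)}\mathrm dx$. By Jensen's inequality,

$$z(\theta)/z(\tilde\theta)\ge\exp\{P_{\tilde\theta}(\ell_\theta-\ell_{\tilde\theta})\}\ge1/C .$$

The normalizations of two positive integrable functions $f,g$ are at total variation distance at most $\|f-g\|_{L^1}/\|f\|_{L^1}$. Since $t=0$ outside $A_n$, we obtain

$$\mathrm{TV}\big(P_\theta,P_{\tilde\theta}^{[a]}\big)\le2n^{-2}+P_\theta(A_n^c)+CP_{\tilde\theta}(A_n^c).$$

Both tail probabilities are at most $C\exp(-e^{c\sqrt{\log n}})=O(n^{-2})$. ∎

### A.2 Proof of Theorem 1

Let $\nu_a(\mathrm dz)\propto e^{\langle a,z\rangle}\nu(\mathrm dz)$. Run Algorithm 1 with $Y\sim(P^{[a]})^{\otimes N}$ and $W\sim\nu_a$, and write $S(x)=\sum_it(x_i)$. With respect to $P^{\otimes N}$ and Lebesgue measure, the density of $(Y,U)$ is proportional to

$$e^{\langle a,S(x)\rangle}\,e^{\langle a,u-S(x)\rangle}\,e^{-v(u-S(x))}=e^{\langle a,u\rangle}e^{-V_u(x)}.$$

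Hence $Y\sim\pi_U$ given $U$. By reversibility, $Y\sim\Pi_U^\tau(Y',\cdot)$ given $(U,Y')$. This modified run therefore has the stated properties.

The two runs apply the same kernel to $(Y,W)$. Their distance is thus at most $N\,\mathrm{TV}(Q,P^{[a]})+\mathrm{TV}(\nu,\nu_a)$. The logistic law is centered and has moment generating function $\pi s/\sin(\pi s)$, so

$$\mathrm{KL}(\nu\,\|\,\nu_a)=\sum_l\log\frac{\pi a_l}{\sin\pi a_l}\le4\log(\pi/2)\,|a|^2\le2|a|^2 .$$

Here we used that $s^{-2}\log(\pi s/\sin\pi s)$ increases on $(0,1)$, by the product formula for the sine. Pinsker's inequality gives $\mathrm{TV}(\nu,\nu_a)\le|a|$. ∎

### A.3 Proof of Theorem 2

Fix $u$ and write $V=V_u$ and $\pi=\pi_u$. All constants in this proof are absolute. Put $\nabla_i^yf(x)=f(x^{i,y})-f(x)$. Since $|\partial_lv|\le1$, we have $|\nabla_i^yV|\le\beta$.

We first study the auxiliary generator $\mathcal A=\sum_i\mathcal A_i$, where

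$$\mathcal A_if(x)=\int c_i(x,y)\,\nabla_i^yf(x)\,P(\mathrm dy),\qquad c_i(x,y)=e^{-\nabla_i^yV(x)/2}.$$

The measure $c_i(x,y)\pi(\mathrm dx)P(\mathrm dy)$ is invariant under exchanging $x_i$ and $y$. Thus $\mathcal A_i$ is bounded and self-adjoint on $L^2(\pi)$, with Dirichlet form

$$\mathcal E_i(f)=\tfrac12\,\mathbb E_\pi\int c_i(\nabla_i^yf)^2\,P(\mathrm dy).$$

Put $\mathcal E=\sum_i\mathcal E_i$ and $F_i(y)=c_i(x,y)\nabla_i^yf(x)$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\pi\sum_i(P|F_i|)^2\le2e^{\beta/2}\mathcal E(f). \tag{5}$$

*Step 1: one coordinate.* Given the other coordinates, $x_i$ has a density $w$ with respect to $P$, and $e^{-\beta}\le w\le e^\beta$. Regard $f$ as a function of $x_i$ alone. The conditional version of $\mathcal E_i(f)$ is

$$\tfrac12\iint\sqrt{w(y)w(y')}\,\big(f(y)-f(y')\big)^2P(\mathrm dy)P(\mathrm dy'). \tag{6}$$

This lies between $e^{-\beta}\operatorname{Var}_{wP}f$ and $e^\beta\operatorname{Var}_Pf$. The lower bound shows that the nonzero spectrum of $-\mathcal A_i$ is at least $e^{-\beta}$. Hence

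$$\mathbb E_\pi(\mathcal A_if)^2\ge e^{-\beta}\mathcal E_i(f). \tag{7}$$

*Step 2: the interaction.* Fix $x$. Let $s=\sum_it(x_i)-u$ and $\Delta(i,y)=t(y)-t(x_i)$, and define

$$g_l(i,y)=\frac{\sinh(\Delta_l(i,y)/2)}{\cosh((s_l+\Delta_l(i,y))/2)},\qquad z_l=g_l(i,y)\,g_l(j,y').$$

Since $\beta\le1$, we have $\sum_l|z_l|\le0.3\beta^2$. The identity

$$\cosh(a+b+c)\cosh a=\cosh(a+b)\cosh(a+c)+\sinh b\,\sinh c$$

gives, for $i\ne j$,

$$\chi:=\tfrac14\nabla_i^y\nabla_j^{y'}V=\tfrac12\sum_l\log(1+z_l).$$

In particular $|\chi|\le1/4$, so $\varrho:=e^{-\chi}(1-2\chi^2)$ is positive. Taylor expansion gives

$$1-\varrho=\chi+\tfrac32\chi^2+O(\beta^6),\qquad \chi=\tfrac12\sum_lz_l-\tfrac14\sum_lz_l^2+O(\beta^6).$$

Therefore

$$1-\varrho=\Psi+O(\beta^6),\qquad \Psi=\tfrac12\sum_lz_l+\tfrac18\sum_lz_l^2+\tfrac38\sum_{l\ne l'}z_lz_{l'}. \tag{8}$$

Define $\Psi$ by the same formula when $i=j$. Every monomial in $\Psi$ has a positive coefficient and is of the form $\varphi(i,y)\varphi(j,y')$. Consequently,

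$$\sum_{i,j}\iint\Psi\,F_i(y)F_j(y')\,P(\mathrm dy)P(\mathrm dy')\ge0 .$$

Removing the terms with $i=j$ costs at most $C\beta^2\sum_i(P|F_i|)^2$. The remainder in (8) contributes at most $CN\beta^6\sum_i(P|F_i|)^2$ in absolute value. By (5),

$$\sum_{i\ne j}\mathbb E_\pi\iint(1-\varrho)F_iF_j\,\mathrm dP\,\mathrm dP\ge-C(\beta^2+N\beta^6)\,\mathcal E(f).$$

*Step 3: the Bochner identity.* Fix $i\ne j$. Let $V_0,V_i,V_j,V_{ij}$ be the values of $V$ at $x$ and at the three points obtained by replacing $x_i$ by $y$, $x_j$ by $y'$, or both. Consider the positive measure

$$\mu=\varrho\,c_i(x,y)c_j(x,y')\,\pi(\mathrm dx)P(\mathrm dy)P(\mathrm dy').$$

Its density with respect to $P^{\otimes(N+2)}$ is proportional to

$$e^{-(V_0+V_i+V_j+V_{ij})/4}(1-2\chi^2).$$

Each of the exchanges $x_i\leftrightarrow y$ and $x_j\leftrightarrow y'$ permutes the four values and changes the sign of $\chi$. Both therefore preserve $\mu$. Averaging over the four resulting transformations gives

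$$\mathbb E_\pi\iint\varrho F_iF_j\,\mathrm dP\,\mathrm dP=\int\nabla_i^yf\,\nabla_j^{y'}f\,\mathrm d\mu=\tfrac14\int(\nabla_i^y\nabla_j^{y'}f)^2\,\mathrm d\mu\ge0 .$$

*Step 4: conclusion.* Since $\mathcal A_if=PF_i$, inequality (7) and Steps 2 and 3 give

$$\mathbb E_\pi(\mathcal Af)^2\ge\lambda\,\mathcal E(f),\qquad\lambda=e^{-\beta}-C(\beta^2+N\beta^6).$$

We may assume $\lambda>0$. By the spectral theorem, $-\mathcal A$ has no spectrum in $(0,\lambda)$. If $\mathcal E(f)=0$, then $f$ is constant, by the Efron–Stein inequality for the equivalent measure $P^{\otimes N}$. Hence $\mathcal E(f)\ge\lambda\operatorname{Var}_\pi f$.

Now return to the sampler. Its Dirichlet form, multiplied by $N$, is a sum over $i$. Given the other coordinates, the $i$-th term equals

$$\tfrac12\iint\min\{w(y),w(y')\}\big(f(y)-f(y')\big)^2M(y,\mathrm dy')P(\mathrm dy)\ge e^{-\beta}\gamma(M)\operatorname{Var}_Pf .$$

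Comparing with the upper bound on (6) gives $\gamma_u\ge e^{-2\beta}\lambda\gamma(M)$, which proves the lower bound.

For the upper bound, take $f(x)=g(x_1)$. The rescaled Dirichlet form of the sampler is then at most $e^\beta\langle g,(I-M)g\rangle$, while $\operatorname{Var}_\pi f\ge e^{-\beta}\operatorname{Var}_Pg$. ∎

### A.4 Proof of Proposition 1

Let $I$ be uniform on $\{0,1\}$ and draw $X$ from $\mathbb P_I$. Then $\mathbb E[I\mid X,X^\star]=w(X)$, so

$$\mathbb E(I-w(X^\star))^2=\mathbb E(I-w(X))^2+\mathbb E(w(X)-w(X^\star))^2 .$$

The laws of $(I,X^\star)$ and $(I,X)$ are within $\varepsilon$ of each other. Thus the last term is at most $\varepsilon$. Restricting it to $\{I=0\}$ proves the claim. ∎

### A.5 Proof of Lemma 1

In case (a), take $R_\theta=0$. In case (b), expand $\ell_\theta$ to order $2r-1$ around a nearest point of the compact set $\Theta_0$, on which $\ell_\theta$ equals $\ell_{\theta_0}$. In both cases,

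$$\ell_\theta-\ell_{\theta_0}=\langle b_\theta,\psi\rangle+R_\theta,\qquad |R_\theta(x)|+|\nabla_xR_\theta(x)|\le C\delta(\theta)^2(1+|x|)^C .$$

The linear map

$$b\mapsto\int\nabla_x\langle b,\psi\rangle(x)\,k(x,\cdot)\,P_{\theta_0}(\mathrm dx)$$

is injective. Indeed, if the integral vanishes, Assumption 1 gives $\nabla_x\langle b,\psi\rangle=0$. Since $\psi(0)=0$ and $\psi$ is a basis, this forces $b=0$. By (1), it follows that $|b_\theta|\le C(\delta(\theta)+\delta(\theta)^2)$. The function $\delta$ is bounded on $\Theta$, which completes the proof. ∎

### A.6 Proof of Theorem 3

(i) By enlarging $C$, it suffices to consider large $n$. Condition on a pilot for which $\theta\in\mathcal C$. The remaining observations are still i.i.d. from $P_\theta$. By Lemma 3 and Theorem 1, the law of $(T^{(0)},\dots,T^{(B)})$ is within $n^{-\kappa}+C/n$ of an exchangeable law. Under that law, the randomized rank $\hat p$ is exactly uniform. The other pilots have total probability at most $C/n$, by Lemma 2.

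(ii) By (4), the supremum of $\|(\mathbb Q_m-Q_n)\xi_\theta\|$ is at most $\rho$ with probability tending to one. The same proof gives this with $\rho/2$ in place of $\rho$. On that event, $\|\mathbb Q_m\xi_\theta\|\ge3\rho/2$ for all $\theta$, so $\mathcal C$ is empty. ∎

### A.7 Proof of Theorem 4

Let $E_n$ be the event that $\sup_\theta\|(\mathbb Q_m-Q)\xi_\theta\|\le\rho$. It depends only on the pilot, and $\mathbb P(E_n)\to1$ by (4). On $E_n$, we have $\theta_0\in\mathcal C$ and $\delta\le2\rho$ on $\mathcal C$. Put

$$\beta_n=n^{3\eta/2+\kappa}\rho=n^{-1/6-3\eta/2}.$$

By Assumption 3 and $D\le n^\eta$, on $E_n$ we can write $t=(\Lambda\psi+\tilde R)\mathbf 1_{A_n}$. Here the matrix $\Lambda$ and the function $\tilde R$ depend only on the pilot, and

$$|\Lambda z|_1\le C\beta_n|z|,\qquad |\tilde R_l(x)|\le CD^{-1}\beta_n\rho\,(1+|x|)^C .$$

**Part (i).** These bounds give $\beta\le n^{o(1)}\beta_n$, so $\beta+N\beta^6\to0$. Theorem 2 proves the assertion about the gaps. In particular, $\gamma_u\ge\gamma/2$ for all $u$ on $E_n$, for large $n$.

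Condition on a pilot in $E_n$, and let $f=\mathbf 1\{T_n\le c\}$. By Lemma 3 and Theorem 1, the actual law is within $\varepsilon_n=n^{-\kappa}+C/n$ of the modified law in Appendix A.2. Under the latter, $Y'\sim\pi_U$ given $U$. The binomial variance bound and (2) give, under that law,

$$\mathbb E|\hat G_n(c)-\Pi_U^\tau f(Y')|\le\tfrac12B^{-1/2},\qquad \mathbb E|\Pi_U^\tau f(Y')-\pi_Uf|\le\tfrac12e^{-\gamma\tau/2}.$$

Passing to the actual law increases the resulting bound on $\mathbb E|\hat G_n(c)-\pi_Uf|$ by at most $\varepsilon_n$.

For $|g|\le1$, the expectation of $(f(Y)-\pi_Uf)g(U)$ vanishes under the modified law. It is therefore at most $2\varepsilon_n$ under the actual law. Taking the supremum over $g$ shows that $\pi_Uf$ is within $2\varepsilon_n$ of $\mathbb E[f\mid\mathcal G_n]$ in mean. Averaging over the pilot proves (i).

**Part (ii).** Fix $c$. We show that

$$\mathbb E\big[(f-G(c))\,g_n\big]\to0$$

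for every sequence of $\mathcal G_n$-measurable variables with $|g_n|\le1$. Let $\bar\psi=\psi-Q\psi$, and let $\Sigma$ be its covariance matrix. We work in the range of $\Sigma$, where all sums of the $\bar\psi(X_i)$ lie almost surely.

*Step 1: linearization.* Put $Z_n=n^{-1/2}\sum_{i>m}\bar\psi(X_i)$. With probability tending to one, $E_n$ occurs and all observations lie in $A_n$. In that case,

$$U=\sqrt n\,\Lambda Z_n+\mu_n+\sum_{i>m}\big(\tilde R(X_i)-Q\tilde R\big)+W,$$

where $\mu_n$ depends only on the pilot. The expected $\ell^1$ norm of the sum is at most $C\sqrt n\,\beta_n\rho\to0$. Since $|\partial_lv|\le1$, convolution with $\nu$ turns a function bounded by one into a $1$-Lipschitz function for the $\ell^1$ norm. Integrating over $W$ therefore gives

$$\mathbb E\big[(f-G(c))g_n\big]=\mathbb E\big[(f-G(c))H_n(Z_n)\big]+o(1).$$

The function $H_n$ depends only on the pilot and is set to zero outside $E_n$. It is bounded by one and has Lipschitz constant at most $C\sqrt n\,\beta_n$.

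*Step 2: smoothing.* Fix $\lambda\in(0,1)$ and put $j_n=\lfloor\lambda n\rfloor$, which exceeds $m$ for large $n$. Let $\bar f=\mathbb E[f\mid X_i,\ i>j_n]$. Split $Z_n=Z_n'+Z_n''$ into the contributions of $m<i\le j_n$ and $i>j_n$.

Bonis (2020) proves that the normalized sum of $j$ i.i.d. centered vectors with finite fourth moment is within $O(j^{-1/2})$ of its Gaussian limit in the quadratic Wasserstein distance. The vector $Z_n'$ is independent of $(H_n,\bar f,Z_n'')$. We may thus replace it by an independent Gaussian vector with the same covariance, at a cost of $O(\beta_n)$. Integrating over this vector and over the pilot yields

$$\mathbb E\big[(\bar f-G(c))H_n(Z_n)\big]=\mathbb E\big[(\bar f-G(c))\bar H_n(Z_n'')\big]+o(1)=\mathbb E\big[(f-G(c))\bar H_n(Z_n'')\big]+o(1).$$

The functions $\bar H_n$ are deterministic and bounded by one. They are convolutions with Gaussian laws whose covariances tend to $\lambda\Sigma$, so they are uniformly Lipschitz.

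*Step 3: independence.* Given the unordered sample, the observations with $i>j_n$ form a simple random sample. Hájek's (1960) theorem states that the centered sum of such a sample is asymptotically normal under the Lindeberg condition. That condition holds almost surely here, because $Q|\psi|^2<\infty$. Conditionally on the unordered sample,

$$Z_n''-(1-j_n/n)\,\mathbb G_n\psi\ \xrightarrow{d}\ \mathcal N\big(0,\lambda(1-\lambda)\Sigma\big).$$

The variables $T_n$ and $\mathbb G_n\psi$ are functions of the unordered sample and are asymptotically independent. Hence $T_n$ and $Z_n''$ are asymptotically independent. By tightness and the Arzelà–Ascoli theorem, the last expectation in Step 2 tends to zero. We obtain

$$\limsup_n\big|\mathbb E[(f-G(c))g_n]\big|\le\limsup_n\mathbb E|f-\bar f| .$$

*Step 4: stability.* The quantity $\mathbb E|f-\bar f|$ is at most the probability that redrawing the first $j_n$ observations changes $f$. Its upper limit tends to zero as $\lambda\downarrow0$. Otherwise, a diagonal argument would give a sequence $j_n=o(n)$ that contradicts stability and the continuity of $G$.

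Thus $\mathbb P(T_n\le c\mid\mathcal G_n)\to G(c)$ in mean. By (i), $\hat G_n(c)\to G(c)$ in probability for every $c$. The convergence is uniform in $c$, since $G$ is continuous and $\hat G_n$ is monotone. This gives (3) under $P_{\theta_0}$. Adding the independent randomness of the algorithm preserves contiguity, so (3) also holds under contiguous alternatives. ∎

### A.8 Proof of Corollary 1

By (1) and Assumption 1, the smooth function $\delta^2$ vanishes on $\Theta$ only at $\theta_0$. Compactness and the positive definiteness of $H^*$ give $|\theta-\theta_0|\le C\delta(\theta)$. Lemma 1(b) applies with $r=1$, and $\mathbb G_n\psi$ is a linear function of $\mathbb G_n\dot\ell$.

On $E_n$, the set $\mathcal C$ has diameter $O(\rho)=o(n^{-3/K})$. For large $n$ it meets at most $2^p$ cubes, so $D\le(2K)^p$.

(i) Let $\Sigma$ now denote the covariance of $\dot\ell$. Expand $\ell_\theta$ and $z(\theta)=\int e^{\ell_\theta}$ to second order, bounding the integral remainders by Assumption 2. This gives

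$$\sum_{i=1}^n\log\frac{p_{\theta_0+h/\sqrt n}}{p_{\theta_0}}(X_i)=\langle h,\mathbb G_n\dot\ell\rangle-\tfrac12h^T\Sigma h+o_{\mathbb P}(1).$$

Let $(T,Z)$ be a subsequential weak limit of $(T_n,\mathbb G_n\dot\ell)$. By Le Cam's third lemma and the assumption on the limit laws,

$$\mathbb E\big[(g(T)-\mathbb Eg(T))\,e^{\langle h,Z\rangle}\big]=0$$

for all $h$ and all bounded continuous $g$. Uniqueness of Laplace transforms gives $\mathbb E[g(T)\mid Z]=\mathbb Eg(T)$. Hence $T$ and $Z$ are independent, and Theorem 4(ii) applies.

(ii) Let $J=P_{\theta_0}\nabla_\theta\xi_{\theta_0}$, viewed as a map from $\mathbb R^p$ to $\mathcal H^d$, and put $\zeta=\xi_{\theta_0}+J\phi$. Taylor's formula and the law of large numbers give $\sqrt n\,\mathbb Q_n\xi_{\hat\theta_n}=\mathbb G_n\zeta+o_{\mathbb P}(1)$. Therefore

$$T_n=\frac n{n-1}\Big(n\|\mathbb Q_n\xi_{\hat\theta_n}\|^2-\mathbb Q_n\|\xi_{\hat\theta_n}\|^2\Big)=\|\mathbb G_n\zeta\|^2-P_{\theta_0}\|\xi_{\theta_0}\|^2+o_{\mathbb P}(1). \tag{9}$$

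Since $H^*=2J^*J$, expanding the square gives the limit in Remark 2. Redrawing $o(n)$ observations changes $\mathbb G_n\zeta$ by $o_{\mathbb P}(1)$, so $T_n$ is stable.

Differentiating $P_\theta\xi_\theta=0$ gives $J=-P_{\theta_0}[\xi_{\theta_0}\dot\ell^T]$. Hence $P_{\theta_0}[\zeta\dot\ell^T]=0$. By the central limit theorem in a Hilbert space, $\mathbb G_n\zeta$ and $\mathbb G_n\dot\ell$ converge jointly to independent Gaussian vectors.

Finally, for $g\in C_c^\infty(\mathbb R^d)$, integration by parts gives

$$P_{\theta_0}[g\,\xi_{\theta_0}]=-\int\nabla g(x)\,k(x,\cdot)\,P_{\theta_0}(\mathrm dx).$$

The right-hand side is injective in $g$, by Assumption 1. Thus $\xi_{\theta_0}(X)$ does not lie almost surely in the finite-dimensional range of $J$, and $\zeta\ne0$. The limit in (9) is therefore continuous, and Theorem 4(ii) applies. ∎
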